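\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\TV}{\mathrm{d}_{\mathsf{TV}}}
\DeclareMathOperator{\Var}{Var}

\title{Cutting at Decision Points:\\ Fast Mixing Without Symmetry or Bounded Weights}
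\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model's power distribution can be sampled by a Metropolis--Hastings chain that cuts a reasoning trace and regenerates the remainder. Zhou, Mehrotra, and Liu proved that cutting at the $k$ decision points of a trace mixes in $O(e^{2\eta}k\log(1/\eps))$ steps. Their theorem needs a symmetric reasoning tree, and $e^{2\eta}$ must bound the importance weight of every trace, so it can be exponential in $k$.

We remove the symmetry and replace the weight bound by a weaker condition: after every decision, a $\delta$ fraction of the continuations has some earlier cut that is accepted with probability at least $\theta$. If each decision is cut with probability $\Omega(1/k)$, the relaxation time is $O(\frac{k}{\theta\delta}\min\{k,1/\delta\})$, and this is tight in all three parameters. The earlier upper bound is the case $\theta=e^{-2\eta}$, $\delta=1$. For constant $\theta$ and $\delta$, the mixing time from the worst start depends only logarithmically on the range of the weights. We also prove a converse that needs no such condition: on every reasoning tree, the probability of escaping a single prefix determines the relaxation time up to a polynomial. For independent, identically distributed decisions, our bounds give the exact exponential growth rate of the mixing time. It is the R\'enyi divergence of order $1/2$, where the earlier analysis gives order $\infty$.
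\end{abstract}

\section{Introduction}

Much of the reasoning ability obtained by posttraining can be recovered from a base model by changing how it is sampled. Karan and Du \cite{KD} demonstrated this with the \emph{power distribution} of a base model $p$,
\[
\Pi(x)\propto p(x)^\alpha,\qquad \alpha>1.
\]
Their sampler chooses a uniformly random position in the current trace, regenerates the trace from there with a proposal model $q$, and applies a Metropolis--Hastings (MH) correction. Zhou, Mehrotra, and Liu \cite{ZML} proposed to cut where the next-token entropy jumps, since such positions tend to be decisions. For traces with $T$ tokens and $k$ decisions, the first at position $b_1\le T/2$, their main theorem gives
\begin{equation}\label{eq:zml}
\tmix^{\mathrm{ec}}(\eps)\lesssim e^{2\eta}k\log(1/\eps)
\qquad\text{and}\qquad
\tmix^{\mathrm{unif}}(\eps)=\Omega_\eps(T/b_1)
\end{equation}
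for the entropy-cut and uniform-cut chains.

That theorem assumes a symmetric tree of traces on which $\Pi$ and $q$ are close to uniform. In particular, the importance weight $w(x)=\Pi(x)/q(x)$ must be at most $e^{2\eta}$ on every trace. Weights multiply along a trace, so a small proposal bias at each decision makes $e^{2\eta}$ exponential in $k$. Moreover, the upper bound in \eqref{eq:zml} uses only cuts at the first decision. A chain that ignored all later decisions would get a guarantee that is better by a factor of $k$. This leaves the following question open.
\begin{center}
\emph{When does cutting at decision points mix quickly, and what do the later cuts contribute?}
\end{center}

\paragraph{Prior Work.}
To our knowledge, \eqref{eq:zml} is the best existing mixing guarantee for these chains. Subsequent papers make the sampler cheaper to run \cite{Guo,Presto} or analyze the \emph{independence sampler}, which always regenerates the entire trace \cite{KYR}. The relaxation time of the independence sampler is exactly $\max_x w(x)$ \cite{Liu}. An argument based on the first cut alone therefore cannot remove the dependence on the largest weight.

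\paragraph{Our Approach.}
A trace of large weight almost never accepts a cut at the first decision. It may still accept a later cut, lose some weight, and then accept an earlier one. We show that a cut at any decision mixes the traces that tend to accept it. These sets of traces overlap along the tree, and we combine their local inequalities with no loss per level. A second argument follows the earliest cut accepted so far and yields a bound from every starting trace.

\paragraph{Our Contributions.}
We prove three kinds of results.
\begin{itemize}
\item We bound the relaxation and mixing times on arbitrary trees, under a condition on acceptance probabilities (Theorem~\ref{thm:main}). The result contains the upper bound in \eqref{eq:zml}. It allows unequal entropy jumps, traces with different numbers of decisions, and random tokens between decisions.
\item We show that prefixes are the only bottlenecks, up to a polynomial (Theorem~\ref{thm:char}). Consequently our condition is also necessary for fast mixing, unless the first decision is nearly deterministic.
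\item We give matching lower bounds that use the low-temperature proposal employed in practice (Theorem~\ref{thm:tight}). On one family, \eqref{eq:zml} gives at best order $k2^n$, whereas the mixing time lies between $kn/24$ and $O(kn\log k)$. We also determine the exponent of the mixing time for i.i.d.\ decisions (Corollary~\ref{cor:iid}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the chains and Section~\ref{sec:cond} introduces the condition. Sections~\ref{sec:results} and~\ref{sec:models} state the results. Further related work is in Appendix~\ref{app:related}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries on Power Sampling and Cut-Based Chains}\label{sec:prelim}

This section fixes notation and records the basic properties of the sampler. As in the theorem of \cite{ZML}, we study one stage of the sampler, with a fixed length $T$.

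\paragraph{Notation.}
The symbols $\lesssim$, $\gtrsim$, and $\simeq$ hide absolute constants. Let $\Omega$ be the finite set of traces $x=x_{1:T}$ with $p(x)>0$, and assume $|\Omega|\ge2$. We regard the fixed token $x_0$ of \cite{ZML} as part of the prompt. The proposal $q$ is any distribution with support $\Omega$. Write
\[
w(x)=\frac{\Pi(x)}{q(x)},\qquad M=\frac{\max_x w(x)}{\min_x w(x)}.
\]
For prefixes, $u\prec v$ means that $v$ strictly extends $u$. We also use $v$ for the set of its completions in $\Omega$, and write $\Pi_v$ and $q_v$ for the conditional distributions on this set.

The \emph{low-temperature proposal} is $q(x_t\mid x_{<t})\propto p(x_t\mid x_{<t})^\alpha$. With $H_\alpha(r)=\frac1{1-\alpha}\log\sum_i r_i^\alpha$ denoting R\'enyi entropy, its weights are
\begin{equation}\label{eq:lowtemp}
w(x)\propto\exp\Big(-(\alpha-1)\sum_{t}H_\alpha\big(p(\cdot\mid x_{<t})\big)\Big).
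\end{equation}
For this proposal, $\log M$ is thus at most $\alpha-1$ times the largest total entropy along a trace.

\paragraph{Cut Distributions.}
Give each prefix of length less than $T$ a \emph{score} $g(v)\ge0$, and assume that $Z(x)=\sum_{m=1}^Tg(x_{<m})$ is positive. At state $x$, the chain picks position $m$ with probability $g(x_{<m})/Z(x)$. We call this a cut at $v=x_{<m}$. The chain then draws $y\sim q_v$ and accepts it with probability $\min\{1,\tw(y)/\tw(x)\}$, where $\tw=w/Z$. Let $P$ be the transition kernel, and let $\Lambda=Z_{\max}/Z_{\min}$ be the ratio of the extreme values of $Z$.

The uniform-cut chain has $g\equiv1$. For the entropy-cut chain, let $h_t$ be the Shannon entropy of $p(\cdot\mid x_{<t})$, with $h_0=0$. The score of $x_{<t}$ is $\Delta_t^\beta$, where $\Delta_t=\max\{0,h_t-h_{t-1}\}$ and $\beta>0$.

\paragraph{Relaxation and Mixing Times.}
For $x,y\in v$,
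\begin{equation}\label{eq:flow}
\Pi(x)\Pr\nolimits_x[\text{cut at $v$, propose $y$, accept}]
=g(v)\frac{q(x)q(y)}{q(v)}\min\{\tw(x),\tw(y)\}.
\end{equation}
Hence $P$ is reversible. Its Dirichlet form is $\cE(f)=\frac12\sum_{x,y}\Pi(x)P(x,y)(f(x)-f(y))^2$. Its \emph{relaxation time} is $\trel=\sup_f\Var_\Pi(f)/\cE(f)$, over nonconstant $f$. Define the energy of a cut at $v$ by
\[
\cE_v(f)=\frac12\sum_{x,y\in v}\frac{q(x)q(y)}{q(v)}\min\{w(x),w(y)\}\,(f(x)-f(y))^2 .
\]
By \eqref{eq:flow},
\begin{equation}\label{eq:compare}
\frac1{Z_{\max}}\sum_vg(v)\cE_v(f)\le\cE(f)\le\frac1{Z_{\min}}\sum_vg(v)\cE_v(f).
\end{equation}
The kernel $\min\{a,b\}=\int_0^\infty\one[t<a]\one[t<b]\,dt$ is positive semidefinite, and rejections add a nonnegative diagonal. So $P$ has no negative eigenvalues, and every distribution $\nu\le C\,\Pi$ satisfies
\begin{equation}\label{eq:warm}
\TV(\nu P^n,\Pi)\le\tfrac12\sqrt C\,e^{-n/\trel}.
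\end{equation}
The \emph{mixing time} $\tmix(\eps)$ is the least $n$ with $\max_x\TV(P^n(x,\cdot),\Pi)\le\eps$. For irreducible $P$ it satisfies $\tmix(\eps)\ge(\trel-1)\log(1/(2\eps))$ \cite[Theorem~12.5]{LP}.

\section{Revisable Decisions}\label{sec:cond}

This section describes the model and the condition that replaces approximate symmetry. We allow the analyst to choose which prefixes count as decisions.

\begin{definition}[Decision Tree]
Let $o$ be the longest prefix shared by all traces, and let $b_1-1$ be its length. A set of \emph{decision points} is a set $\cD$ of prefixes of positive score that contains $o$ and otherwise consists of extensions of $o$. The \emph{decision tree} has node set $\cD\cup\Omega$, ordered by $\prec$. Let $k$ be the largest number of decision points on a trace, and put
\[
\kappa=\frac{Z_{\max}}{\min_{v\in\cD}g(v)}.
\]
\end{definition}

Every decision on the current trace is cut with probability at least $1/\kappa$. Also $\Lambda\le\kappa$, and $P$ is irreducible because $g(o)>0$. For uniform cuts, $\kappa=T$ and $\Lambda=1$. For entropy cuts, one may fix $0<\Delta\le\Delta_{b_1}$ and let $\cD$ be the prefixes with jump at least $\Delta$. Then $\kappa\le\max_x\sum_t(\Delta_t/\Delta)^\beta$, even if $p$ has full support at every token.

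Call an instance \emph{regular} if it satisfies the two structural assumptions of \cite{ZML}. These say that every branching prefix has the same positive entropy jump, that other prefixes have none, and that sibling subtrees are isomorphic. On a regular instance we take $\cD$ to be the branching prefixes. The entropy-cut chain then has $\kappa=k$ and $\Lambda=1$. The next example shows why the largest weight can overstate the difficulty.

\begin{example}[Undoing One Decision at a Time]\label{ex:ladder}
Suppose that the proposal follows a favored line of reasoning with probability $1/4$ at each decision. Let $I(x)$ count the decisions before $x$ first leaves this line, capped at $n$, and suppose $w\propto2^{I}$. When $I(x)=n$, a cut at the first decision is accepted with probability $O(2^{-n})$. A cut at the $n$th decision, however, halves the weight with constant probability. The same is then true at the decision before it, and so on.
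\end{example}

To capture this, define for $x\in v$
\[
a_v(x)=\E_{y\sim q_v}\min\{1,w(y)/w(x)\}.
\]
This is the acceptance probability of a cut at $v$ when $Z$ is constant. Fix $\theta\in(0,1]$, and call $x$ \emph{open at $v$} if $a_v(x)\ge\theta$.

Let $G_v(t)=\E_{q_v}\min\{w,t\}$, so that $a_v(x)=G_v(w(x))/w(x)$. The ratio $G_v(t)/t$ is continuous and nonincreasing, equals $1$ for small $t$, and tends to $0$. Hence there is a largest $s(v)>0$ with
\begin{equation}\label{eq:threshold}
G_v(s(v))=\theta\,s(v),
\end{equation}
and $x$ is open at $v$ exactly when $w(x)\le s(v)$. For a node $c\ne o$, put
\[
s^*(c)=\max_{v\in\cD,\ v\prec c}s(v),
\qquad
\mu(c)=\sum_{x\in c}\Pi(x)\min\Big\{1,\frac{s^*(c)}{w(x)}\Big\}.
\]
A completion of $c$ counts fully toward $\mu(c)$ if it is open at some decision before $c$. Other completions receive partial credit.

\begin{condition}[$(\theta,\delta)$-Revisable Decision Tree]\label{cond}
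For some $\theta,\delta\in(0,1]$, every node $c\ne o$ satisfies $\mu(c)\ge\delta\,\Pi(c)$.
\end{condition}

It suffices that a $\delta$ fraction of $\Pi_c$ is open at some earlier decision, which may depend on $c$. The assumptions of \cite{ZML} imply $\max w\le e^{2\eta}$, as shown in Step~A of their proof. Then $a_o(x)\ge\E_q[w]/\max w\ge e^{-2\eta}$ for all $x$. Their setting is therefore the case $\theta=e^{-2\eta}$, $\delta=1$, with every trace open at $o$. Example~\ref{ex:ladder} satisfies the condition with $\theta=1/4$ and $\delta=1/2$ for every $n$.

\section{Theoretical Results on Mixing Time}\label{sec:results}

Our main theorem holds for any proposal, any scores, and any choice of decision points.

\begin{theorem}[Mixing Under Revisability]\label{thm:main}
Suppose Condition~\ref{cond} holds, and let
\[
R=\frac{81\,\kappa}{\theta\delta}\min\Big\{k,\frac1\delta\Big\}.
\]
Then, for every $\eps\in(0,1/2)$:
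\begin{enumerate}
\item $\trel\le R$. In particular, when the chain is started from $q$, as in the sampler, it is within $\eps$ of $\Pi$ after $\lceil R\log(M/\eps)\rceil$ steps.
\item $\tmix(\eps)\lesssim R\,\big(\log(2\Lambda M)\log R+\log(1/\eps)\big)$.
\item If every trace is open at $o$, then $\tmix(\eps)\le\lceil(\kappa/\theta)\log(1/\eps)\rceil$.
\end{enumerate}
\end{theorem}

Item~3 is the minorization argument of \cite{ZML} in our notation, and it returns the upper bound in \eqref{eq:zml}. Items~1 and~2 are new. On a regular instance with constant $\theta$ and $\delta$, they give
\[
\trel^{\mathrm{ec}}=O(k),\qquad
\tmix^{\mathrm{ec}}(\eps)=O\big(k\log(2k)\log(2M)+k\log(1/\eps)\big).
\]
\textbf{The weights disappear from the relaxation time and enter the mixing time only through the logarithm of their range.} The same relaxation bound holds on irregular trees whenever $\kappa=O(k)$.

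The separation from uniform cuts carries over, by the first-branch bottleneck of \cite{ZML}. Let $S$ be the set of traces with a given token at position $b_1$. Then $\cE_v(\one_S)=0$ for $v\succ o$, and $\cE_v(\one_S)\le\min\{\Pi(S),1-\Pi(S)\}\le2\Var_\Pi(\one_S)$ for $v\preceq o$. By \eqref{eq:compare}, $\trel^{\mathrm{unif}}\ge T/(2b_1)$ on every instance, and $\trel^{\mathrm{ec}}\ge k/2$ on every regular instance. So for regular instances with constant $\theta$, $\delta$, and $b_1$, the two relaxation times are $\Theta(k)$ and $\Theta(T)$.

We next drop Condition~\ref{cond}. Define the \emph{prefix conductance}
\[
\phi=\min_{c\ne o}\ \max_{v\in\cD,\ v\prec c}\ \frac{\cE_v(\one_c)}{\min\{\Pi(c),1-\Pi(c)\}}\in(0,1],
\]
where the minimum is over nodes. The ratio $\cE_v(\one_c)/\Pi(c)$ is the probability that a cut at $v$ moves a trace drawn from $\Pi_c$ out of $c$, when $Z$ is constant. Ordinary conductance tests all subsets of $\Omega$, whereas $\phi$ tests only prefixes.

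\begin{theorem}[Prefixes Are the Only Bottlenecks]\label{thm:char}
Every decision tree satisfies the following.
\begin{enumerate}
\item $\trel\le648\,\kappa\,\phi^{-2}\min\{k,1/\phi\}$.
\item If every prefix of positive score has the same completions as some node, then $\trel\ge1/(2\Lambda\phi)$. This holds in particular when $\cD$ contains all branching prefixes.
\item If $\Pi(c)\le1-b$ for some $b>0$ and all nodes $c\ne o$, then Condition~\ref{cond} holds with $\theta=\phi/2$ and $\delta=b\phi/2$.
\end{enumerate}
\end{theorem}

On a regular instance, Items~1 and~2 give $1/\phi\lesssim\trel^{\mathrm{ec}}\lesssim k^2/\phi^2$, with no assumption on the weights. Thus the relaxation time is polynomial in $k$ if and only if $1/\phi$ is. Items~2 and~3 show that fast relaxation forces Condition~\ref{cond}, with $\theta\ge1/(4\Lambda\trel)$ and $\delta=b\theta$. The two theorems are proved in Appendices~\ref{app:main} and~\ref{app:char}.

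\section{Evaluation of the Bounds on Explicit Models}\label{sec:models}

This section shows that Theorem~\ref{thm:main} is sharp and measures its gain over \eqref{eq:zml}. The proofs are in Appendices~\ref{app:tight} and~\ref{app:cor}.

\subsection{Matching Lower Bounds}

\begin{theorem}[Tightness]\label{thm:tight}
Fix $\alpha>1$, $\beta>0$, and integers $k$ and $T\ge2k$. Each of the following holds for some regular instance with $k$ decisions and the low-temperature proposal.
\begin{enumerate}
\item Given $\theta\le1/2$ and $\delta\le1/32$ with $k\ge2+2\log_2(1/\delta)$, the instance is $(\theta,\delta)$-revisable and
\[
\trel^{\mathrm{ec}}\simeq\frac{k}{\theta\delta}\min\Big\{k,\frac1\delta\Big\},
\qquad
\trel^{\mathrm{unif}}\simeq\frac{T}{\theta\delta}\min\Big\{k,\frac1\delta\Big\}.
\]
\item Given an integer $n$ with $6\le n\le k-1$, the instance is $(1/4,1/2)$-revisable, has $M=2^n$ and $\max w\ge2^{n-1}$, and satisfies
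\[
\trel^{\mathrm{ec}}\simeq k,\qquad kn/24<\tmix^{\mathrm{ec}}(1/4)\lesssim kn\log k .
\]
\end{enumerate}
\end{theorem}

By Item~1, $R$ is optimal up to an absolute constant for both chains. By Item~2, the factor $\log M$ in the mixing time is necessary. On that instance, the bound in \eqref{eq:zml} is at least of order $k2^n$, and the independence sampler has relaxation time at least $2^{n-1}$. So cuts at later decisions can give an exponential speedup.

\subsection{Bounds from R\'enyi Divergence}

Write $\mathsf D_{1/2}(\nu\|\nu')=-2\log\sum_x\sqrt{\nu(x)\nu'(x)}$ and $\mathsf D_\infty(\nu\|\nu')=\log\max_x\nu(x)/\nu'(x)$. The bound in \eqref{eq:zml} grows at least like $\exp(\mathsf D_\infty(\Pi\|q))$. Our theorem needs a worst-case ratio only for one decision at a time.

\begin{corollary}[Order $1/2$ Suffices]\label{cor:renyi}
Suppose $\mathsf D_{1/2}(\Pi_v\|q_v)\le d$ for every $v\in\cD$, and $\Pi_v(c)\le Lq_v(c)$ for every child $c$ of every $v\in\cD$. Then Condition~\ref{cond} holds with $\delta=e^{-d}/2$ and $\theta=\delta/L$, so
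\[
R\lesssim\kappa Le^{2d}\min\{k,e^d\}.
\]
If $|\log(\Pi_v(c)/q_v(c))|\le\xi$ for all such $v$ and $c$, one may take $L=e^\xi$ and $d=k\xi^2/4$, and $M\le e^{2k\xi}$.
\end{corollary}

For instance, take a regular instance with bias $\xi=1/\sqrt k$ per decision and arbitrary dependence between decisions. Then $\tmix^{\mathrm{ec}}(\eps)\lesssim k^{3/2}\log(2k)+k\log(1/\eps)$, although $\max w$ can be $e^{\Omega(\sqrt k)}$. When the decisions are independent, Theorem~\ref{thm:main} gives the exact exponent.

\begin{corollary}[Exact Exponent]\label{cor:iid}
Consider a regular instance whose $k$ decisions are i.i.d.\ with law $\pi_0$ under $\Pi$ and with law $q_0$ under $q$. Here $\pi_0$ and $q_0$ are fixed positive distributions on a finite set with at least two elements. Then, as $k\to\infty$,
\[
\tmix^{\mathrm{ec}}(1/4)=\exp\big(k\,\mathsf D_{1/2}(\pi_0\|q_0)+O(\sqrt k)\big),
\]
where the implied constant depends on $\pi_0$ and $q_0$.
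\end{corollary}

Here \eqref{eq:zml} has exponent at least $\mathsf D_\infty(\pi_0\|q_0)$. Any method that selects among independent full proposals needs exponent $\mathrm{KL}(\pi_0\|q_0)$ \cite[Theorem~3]{KYR}; see also \cite{CD}. Both are strictly larger than $\mathsf D_{1/2}(\pi_0\|q_0)$ unless $\pi_0=q_0$.

\section{Conclusion, Limitations, and Future Work}

Cutting at decision points mixes quickly on a much larger class of trees than the approximately symmetric ones. What matters is whether each decision can be revised from a reasonable fraction of its continuations.

Two quantitative gaps remain. We do not know whether the factor $\log R$ in Theorem~\ref{thm:main} is necessary, or whether the factor $\min\{k,1/\phi\}$ in Theorem~\ref{thm:char} is. Our results count MH steps in a single stage, so they do not measure the benefit of growing the trace block by block. The lower-bound instances use a large vocabulary. Finally, we have not estimated $\theta$ and $\delta$ for trained language models.

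\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Independence Samplers.}
Bounded weights characterize uniform ergodicity of the independence sampler \cite{MT}. For unbounded weights, subgeometric rates are known \cite{ALPW,DJKW}. Each cut in our chain is an independence sampler on a subtree. Our results concern how these samplers work together.

\paragraph{Other Samplers for Language Models.}
Power distributions can also be approximated with particles \cite{Azizi} or lookahead \cite{Ji}. Given an approximate value function, polynomial guarantees are known for backtracking walks \cite{SJ,VGB} and for sequential Monte Carlo \cite{Golowich,ZL}. These are different algorithms with different assumptions, and they can be efficient on instances where cut-based chains are not. Our lower bounds apply only to cut-based chains.

\paragraph{Sources of the Techniques.}
The rank-one bound used in Lemma~\ref{lem:star} is the splitting of the independence sampler due to Mykland, Tierney, and Yu \cite{MTY}. Lemma~\ref{lem:tree} combines the path method \cite{DS} with the level-set proof of Cheeger's inequality \cite{LS,SJ}, in a form similar to the one for hypergraphs \cite{CLTZ}. Condition~\ref{cond} is motivated by the $A_\infty$ condition of harmonic analysis \cite{CF}, which asks two measures to overlap at every scale without bounding their ratio.

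\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof has five steps. Steps~A--C prove a Poincar\'e inequality for the whole tree and for each subtree. Step~D uses the subtree inequalities to bound the time until the first decision is regenerated. Step~E concludes.

\paragraph{Step A (A Single Cut).}
We first show that a cut at $v$ ties all traces open at $v$ to one common value.

\begin{lemma}\label{lem:star}
For every $v\in\cD$ and every function $f$ on $v$, there is a number $f_v$ such that
\[
\cE_v(f)\ge\theta\sum_{x\in v}\Pi(x)\min\{1,s(v)/w(x)\}\,(f(x)-f_v)^2 .
\]
Moreover, $a_v(x)\ge\theta\min\{1,s(v)/w(x)\}$ for all $x\in v$.
\end{lemma}

\begin{proof}
Write $s=s(v)$ and $\rho(x)=q(x)\min\{w(x),s\}=\Pi(x)\min\{1,s/w(x)\}$. By \eqref{eq:threshold}, the total mass of $\rho$ on $v$ is $\theta s\,q(v)$. Let $f_v$ be the $\rho$-weighted mean of $f$ on $v$. Since $\min\{a,b\}\ge\min\{a,s\}\min\{b,s\}/s$,
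\[
\cE_v(f)\ge\frac1{2s\,q(v)}\sum_{x,y\in v}\rho(x)\rho(y)(f(x)-f(y))^2=\theta\sum_{x\in v}\rho(x)(f(x)-f_v)^2 .
\]
For the second claim, $a_v(x)\ge\theta$ if $w(x)\le s$. Otherwise $a_v(x)\ge G_v(s)/w(x)=\theta s/w(x)$.
\end{proof}

\paragraph{Step B (An Inequality on Trees).}
The next lemma combines these local bounds. Its second estimate is the reason that the depth need not appear in $R/\kappa$.

\begin{lemma}\label{lem:tree}
Consider a finite rooted tree of height at most $k$. Its leaves carry positive numbers $\Pi(x)$ and $w(x)$. Its internal nodes carry positive numbers $s(u)$ that are nondecreasing along every path from the root. Write $x\in u$ if $x$ is a leaf of the subtree at $u$.

Fix a node $z$ and $\delta\in(0,1]$. For a non-root node $c$ with parent $\bar c$, let $B_c$ be the set of leaves that the edge $\bar cc$ separates from $z$. Suppose that, for all such $c$,
\begin{equation}\label{eq:edge}
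\mu_c:=\sum_{x\in c}\Pi(x)\min\{1,s(\bar c)/w(x)\}\ge\delta\,\Pi(B_c).
\end{equation}
Then every function $F$ on the nodes satisfies
\[
\sum_x\Pi(x)(F(x)-F(z))^2\le\frac{81}\delta\min\Big\{k,\frac1\delta\Big\}\,\cS,
\]
where $\cS=\sum_{u\text{ internal}}\sum_{x\in u}\Pi(x)\min\{1,s(u)/w(x)\}(F(x)-F(u))^2$.
\end{lemma}

\begin{proof}
Assume $F(z)=0$ and put $V=\sum_x\Pi(x)F(x)^2$. We show that $V\le8k\cS/\delta$ and $V\le81\cS/\delta^2$.

\emph{First estimate.} For $x\in c$ we have
\[
(F(c)-F(\bar c))^2\le2(F(x)-F(c))^2+2(F(x)-F(\bar c))^2 .
\]
Multiply by $\Pi(x)\min\{1,s(\bar c)/w(x)\}$ and sum over $x$ and $c$. The first term on the right vanishes when $c$ is a leaf, and $s(\bar c)\le s(c)$ otherwise. This gives $\sum_c\mu_c(F(c)-F(\bar c))^2\le4\cS$. A path from $z$ to a leaf has at most $2k$ edges, so Cauchy--Schwarz and \eqref{eq:edge} give
\[
V\le2k\sum_c\Pi(B_c)(F(c)-F(\bar c))^2\le8k\cS/\delta .
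\]

\emph{Second estimate.} Let $\nu$ be the product of $\Pi$ and Lebesgue measure on $[0,1]$. For a leaf $x$ and $t\in[0,1]$, define
\[
U(x,t)=\{x\}\cup\{u\text{ internal}:x\in u,\ s(u)\ge t\,w(x)\},
\qquad
D(x,t)=\max_{u\in U(x,t)}|F(x)-F(u)| .
\]
Bounding the maximum of squares by their sum gives $\int D^2\,d\nu\le\cS$. The set
\[
N_c=\{(x,t):x\in c,\ t\,w(x)\le s(\bar c)\}
\]
has measure $\mu_c$. Since $s$ is nondecreasing, $U(x,t)$ contains both $c$ and $\bar c$ whenever $(x,t)\in N_c$.

Fix $r>0$. For every leaf $x$ with $F(x)^2>r$, walk from $z$ to $x$ and mark the first edge that enters the set $\{F^2>r\}$. The sets $B_c$ of the marked edges cover all such leaves. No marked edge lies on the path from $z$ to another marked edge. Hence at most one marked edge lies between $z$ and the root, and the other marked edges $\bar cc$ have pairwise disjoint subtrees at $c$. Each pair $(x,t)$ thus belongs to at most two marked sets $N_c$. Therefore
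\[
\Pi\{x:F(x)^2>r\}\le\frac1\delta\sum_{\bar cc\text{ marked}}\nu(N_c)
\le\frac2\delta\,\nu\Big\{(x,t):\min_{U(x,t)}F^2\le r<\max_{U(x,t)}F^2\Big\}.
\]
The range of $F^2$ on $U(x,t)$ has length at most
\[
(|F(x)|+D)^2-\max\{0,|F(x)|-D\}^2\le4|F(x)|D+D^2 .
\]
Integrating over $r$ and applying Cauchy--Schwarz yields $V\le\frac2\delta(4\sqrt{V\cS}+\cS)$. If $V>81\cS/\delta^2$, the right side would be at most $(\frac89+\frac2{81})V<V$, a contradiction.
\end{proof}

\paragraph{Step C (Poincar\'e Inequalities).}
The thresholds $s(v)$ need not be monotone on the decision tree, so we keep only the nodes at which they reach a new maximum.

\begin{lemma}\label{lem:poincare}
Let $R$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $\mu(c)\ge\delta\min\{\Pi(c),1-\Pi(c)\}$ for all nodes $c\ne o$, then $\trel\le R$.
\item[(b)] Under Condition~\ref{cond}, every node $c\ne o$ and every function $f$ on $c$ satisfy
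\[
\sum_{x\in c}\Pi(x)f(x)^2\le\frac R\kappa\Big(\sum_{v\in\cD,\ v\succeq c}\cE_v(f)+\sum_{x\in c}\Pi(x)f(x)^2\max_{v\in\cD,\ v\prec c}a_v(x)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Form the \emph{record tree}, whose nodes are $o$, the decision points $v\ne o$ with $s(v)>s^*(v)$, and all traces. Its height is at most $k$, and $s$ increases along its paths. If $\bar c$ is the parent of $c$ in this tree, then $s(\bar c)=s^*(c)$, so $\mu_c=\mu(c)$. Given $f$, let $F=f$ on traces and $F(v)=f_v$ on internal nodes, with $f_v$ from Lemma~\ref{lem:star}.

(a) The nodes of mass greater than $1/2$ form a path from the root. Let $z$ be the last one. Then $\Pi(B_c)=\min\{\Pi(c),1-\Pi(c)\}$ for all $c$, so \eqref{eq:edge} holds. Lemma~\ref{lem:star} and \eqref{eq:compare} give $\theta\cS\le\sum_{v\in\cD}\cE_v(f)\le\kappa\,\cE(f)$. Lemma~\ref{lem:tree} now gives
\[
\Var_\Pi(f)\le\sum_x\Pi(x)(f(x)-F(z))^2\le R\,\cE(f).
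\]

(b) Take the nodes of the record tree that equal or extend $c$, and attach the minimal ones to a new root $z$. Set $s(z)=s^*(c)$ and $F(z)=0$. This tree has height at most $k$, because it omits $o$. Each child $c'$ of $z$ has $s^*(c')=s^*(c)$. So the thresholds remain monotone, and Condition~\ref{cond} gives \eqref{eq:edge}. By the second claim of Lemma~\ref{lem:star}, the contribution of $z$ to $\theta\cS$ is at most $\sum_{x\in c}\Pi(x)f(x)^2\max_{v\in\cD,\,v\prec c}a_v(x)$. By the first claim, every other internal node $v$ contributes at most $\cE_v(f)$. Apply Lemma~\ref{lem:tree}.
\end{proof}

\paragraph{Step D (Regenerating the First Decision).}
A bound on $\trel$ alone controls the worst-case mixing time only up to a factor $\log(1/\min\Pi)$. The following lemma avoids this factor.

\begin{lemma}\label{lem:regen}
Assume Condition~\ref{cond} and start the chain at any trace $x^0$. Let $\sigma$ be the first step at which a cut at a position $m\le b_1$ is accepted. With $N=1+\lfloor\log_2(\Lambda M)\rfloor$,
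\[
\Pr[\sigma>n]\le16R\sqrt{2M}\,(1+2R\Lambda)^{3N+1}\Big(1+\frac1{16R}\Big)^{-n}.
\]
\end{lemma}

\begin{proof}
For $1\le m\le T+1$, put $u_m=x^0_{<m}$ and $\Gamma_m(t)=\E_{q_{u_m}}\min\{\tw,t\}$. For $m\le T$, put $g_m=g(u_m)$. Let $X_n$ be the state after $n$ steps. Let $J_n$ be the earliest position at which a cut has been accepted by then, with $J_n=T+1$ if there is none. Then $X_n\in u_{J_n}$.

Killed at time $\sigma$, the pair $(J_n,X_n)$ is a Markov chain with a substochastic kernel $K$. Its states are the pairs $(j,x)$ with $x\in u_j$, where either $j=T+1$, or $b_1<j\le T$ and $g_j>0$. We call $j$ the \emph{layer}. This chain is not reversible, because the layer never increases. We construct a measure in which it nevertheless loses energy at rate $1/(8R)$.

\emph{Within a layer.} By \eqref{eq:flow}, the probability of leaving layer $j$ from $x$, including by being killed, is
\[
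\ell_j(x)=\frac1{w(x)}\sum_{m<j}g_m\Gamma_m(\tw(x)).
\]
The restriction $K_j$ of $K$ to layer $j$ is reversible for $\Pi$ and has row sums $1-\ell_j$. Its quadratic form $\cQ_j(f)=\sum_{x\in u_j}\Pi(x)f(x)(f-K_jf)(x)$ therefore satisfies
\begin{equation}\label{eq:Qj}
\cQ_j(f)\ge\frac1\kappa\sum_{v\in\cD,\ v\succeq u_j}\cE_v(f)+\sum_{x\in u_j}\Pi(x)\ell_j(x)f(x)^2 .
\end{equation}
The minimal nodes $c\succeq u_j$ of the decision tree partition $u_j$, and none of them is $o$. Any decision point $v\prec c$ is some $u_m$ with $m<j$, so $\ell_j(x)\ge g(v)a_v(x)/Z_{\max}\ge a_v(x)/\kappa$. Summing Lemma~\ref{lem:poincare}(b) over these $c$ gives
\begin{equation}\label{eq:Qgap}
\cQ_j(f)\ge\frac1R\sum_{x\in u_j}\Pi(x)f(x)^2 .
\end{equation}

\emph{Weighting the layers.} Let $\mathcal I=[\min\tw,\max\tw]$ and
\[
S_m(t)=\frac{Z_{\min}\,t}{2R}+\sum_{i<m}g_i\Gamma_i(t).
\]
Set $\zeta_{T+1}=1$. For $m=T,\dots,b_1+1$, define in turn
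\[
A_m(t)=\sum_{j>m}\zeta_j\Gamma_j(t),\qquad
\Psi_m=\max_{t\in\mathcal I}\frac{A_m(t)}{S_m(t)},\qquad
\zeta_m=2g_m\Psi_m .
\]
Put $\mm(j,x)=\zeta_j\Pi(x)/q(u_j)$, which is positive on every state. By \eqref{eq:flow}, the flow from $(j,x)$ to $(m,y)$ with $m<j$ is
\[
\mm(j,x)K\big((j,x),(m,y)\big)=\zeta_j\,g_m\,q_{u_j}(x)\,q_{u_m}(y)\min\{\tw(x),\tw(y)\}.
\]
Write $\mathrm{out}(m,y)=\mm(m,y)\ell_m(y)$, and let $\mathrm{in}(m,y)$ be the total flow into $(m,y)$ from other layers. This inflow is zero for $m=T+1$. For $m\le T$,
\begin{equation}\label{eq:inout}
\mathrm{in}(m,y)=g_mq_{u_m}(y)A_m(\tw(y))
\le\tfrac12\zeta_mq_{u_m}(y)S_m(\tw(y))
\le\tfrac12\mathrm{out}(m,y)+\frac{\mm(m,y)}{4R}.
\end{equation}

Take inner products and norms in $L^2(\mm)$. For a function $f$ on the states, let $\cQ=\sum_j\zeta_j\cQ_j(f(j,\cdot))/q(u_j)$. By \eqref{eq:Qj} and \eqref{eq:Qgap}, $\cQ$ is at least $\sum\mathrm{out}\cdot f^2$ and at least $\|f\|^2/R$. Apply $ab\le(a^2+b^2)/2$ to the transitions between layers, and then \eqref{eq:inout}. This gives
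\begin{equation}\label{eq:dissip}
\langle f,f-Kf\rangle\ge\cQ-\tfrac12\sum(\mathrm{out}+\mathrm{in})f^2
\ge\frac\cQ4-\frac{\|f\|^2}{8R}\ge\frac{\|f\|^2}{8R}.
\end{equation}

\emph{Total mass.} Let $r_m=\max_{t\in\mathcal I}g_m\Gamma_m(t)/S_m(t)$. For $b_1+1<m\le T$, on $\mathcal I$,
\[
A_{m-1}=A_m+2\Psi_mg_m\Gamma_m\le\Psi_m(1+2r_m)S_m\le\Psi_m(1+r_m)^2(1+r_{m-1})S_{m-1}.
\]
Also $\Psi_T\le2R/Z_{\min}$, because $\Gamma_{T+1}(t)\le t$. Hence every $\Psi_m$ is at most $(2R/Z_{\min})\prod_{i=1}^T(1+r_i)^3$.

Put $t_l=2^l\min\tw$ for $0\le l<N$. The intervals $[t_l,2t_l]$ cover $\mathcal I$. On such an interval, $\Gamma_i(t)\le2\Gamma_i(t_l)$ and $S_i(t)\ge S_i(t_l)$. Therefore
\[
1+r_i\le1+2\max_l\frac{g_i\Gamma_i(t_l)}{S_i(t_l)}\le\prod_{l<N}\Big(\frac{S_{i+1}(t_l)}{S_i(t_l)}\Big)^2 .
\]
The product over $i$ telescopes, and $S_{T+1}(t)/S_1(t)\le1+2R\Lambda$ because $\Gamma_i(t)\le t$. Thus $\prod_i(1+r_i)\le(1+2R\Lambda)^{2N}$, and
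\[
\sum_j\zeta_j\le1+4R\Lambda(1+2R\Lambda)^{6N}\le2(1+2R\Lambda)^{6N+1}.
\]
Layer $j$ has mass at most $\zeta_j\max w$, and the initial state has mass $w(x^0)$. So
\begin{equation}\label{eq:mass}
\|\one\|^2/\mm(T+1,x^0)\le2M(1+2R\Lambda)^{6N+1}.
\end{equation}

\emph{The tail bound.} Put $\gamma=1+1/(16R)$ and $f=\sum_{i=0}^n\gamma^iK^i\one\ge0$. Then $f-\gamma Kf\le\one$ pointwise. By \eqref{eq:dissip},
\[
\frac{\|f\|^2}{16R}\le\Big(1-\gamma\Big(1-\frac1{8R}\Big)\Big)\|f\|^2\le\langle f,f-\gamma Kf\rangle\le\|f\|\,\|\one\| .
\]
Hence $\|f\|\le16R\|\one\|$. Finally, $\gamma^n\Pr[\sigma>n]\le f(T+1,x^0)\le\|f\|/\sqrt{\mm(T+1,x^0)}$, and \eqref{eq:mass} completes the proof.
\end{proof}

\paragraph{Step E (Mixing Times).}
Condition~\ref{cond} implies the hypothesis of Lemma~\ref{lem:poincare}(a), so $\trel\le R$. Since $\max w\ge1$, we have $q\le M\,\Pi$. Now \eqref{eq:warm} completes Item~1.

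For Item~2, condition on $\sigma$ and on the history before that step, and let $x=X_{\sigma-1}$. The law of $X_\sigma$ is proportional to
\[
q(y)\min\{\tw(x),\tw(y)\}=\Pi(y)\,\frac{\min\{1,\tw(x)/\tw(y)\}}{Z(y)}.
\]
The last fraction varies over $y$ by a factor of at most $\Lambda^2M$, so this law is at most $\Lambda^2M\,\Pi$. The strong Markov property and \eqref{eq:warm} give
\[
\TV\big(P^{2n}(x^0,\cdot),\Pi\big)\le\Pr[\sigma>n]+\tfrac12\Lambda\sqrt M\,e^{-n/R}.
\]
We have $\Lambda\le\kappa\le R$ and $M\le2^N$. By Lemma~\ref{lem:regen}, the right side is at most $\eps$ for some $n\lesssim R(N\log R+\log(1/\eps))$. This proves Item~2.

For Item~3, we have $w(x)\le s(o)$ for every $x$. By \eqref{eq:flow},
\[
P(x,y)\ge\kappa^{-1}q(y)\min\{1,w(y)/s(o)\}.
\]
The right side does not depend on $x$, and it sums to $\theta/\kappa$ by \eqref{eq:threshold}. Two copies of the chain can therefore be coupled to meet with probability at least $\theta/\kappa$ in each step. The distance after $n$ steps is then at most $e^{-n\theta/\kappa}$. \qed

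\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

Set $\theta=\phi/2$. Fix a node $c\ne o$, a decision point $v\prec c$, and $s=s^*(c)\ge s(v)$. For all $x$ and $y$,
\[
\min\{w(x),w(y)\}\le\min\{w(x),s\}+\min\{w(x),w(y)\}\,\one[w(x)>s,\ w(y)>s].
\]
Multiply by $q(x)q(y)/q(v)$ and sum over $x\in c$ and $y\in v\setminus c$. The left side becomes $\cE_v(\one_c)$. The first term on the right contributes at most $\mu(c)$.

In the second term, neither $x$ nor $y$ is open at $v$. Summing first over $y$ bounds its contribution by $\sum_{x\in c:\,w(x)>s}\Pi(x)a_v(x)\le\theta\,\Pi(c)$. Summing first over $x$ bounds it by $\theta(1-\Pi(c))$. Taking the maximum over $v$ and using the definition of $\phi$, we obtain
\begin{equation}\label{eq:mu-phi}
\mu(c)\ge\tfrac\phi2\min\{\Pi(c),1-\Pi(c)\}.
\end{equation}
Lemma~\ref{lem:poincare}(a) with $\theta=\delta=\phi/2$ proves Item~1. Under the hypothesis of Item~3, the minimum in \eqref{eq:mu-phi} is at least $b\,\Pi(c)$, which proves Item~3.

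For Item~2, let $c$ attain the minimum that defines $\phi$. Suppose $g(u)>0$ and $\cE_u(\one_c)>0$. Then $u$ strictly contains $c$ as a set. Hence $u\prec c$, and by hypothesis $\cE_u=\cE_v$ for some decision point $v\prec c$. The scores of the prefixes $u\prec c$ sum to at most $Z_{\max}$. So \eqref{eq:compare} gives
\[
\cE(\one_c)\le\Lambda\phi\min\{\Pi(c),1-\Pi(c)\}\le2\Lambda\phi\Var_\Pi(\one_c),
\]
which proves Item~2. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

We first show that any proposal and weights on bit strings arise from a regular instance with the low-temperature proposal. We then describe the two examples in terms of bits.

\paragraph{Step A (Realization by a Base Model).}

\begin{lemma}\label{lem:realize}
Let $\bar q$ be a positive distribution and $\bar w$ a positive function on $\{0,1\}^{k-1}$, and let $T\ge2k$. There is a regular instance with decisions at positions $2,4,\dots,2k$, each carrying a bit, whose low-temperature proposal has the following properties. Let $\omega(x)$ be the first $k-1$ bits of $x$. Given any prefix, the law of $\omega$ under $q$ is $\bar q$ conditioned on the bits of $\omega$ already revealed. Moreover, $w(x)\propto\bar w(\omega(x))$.
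\end{lemma}

\begin{proof}
Write $H$ for Shannon entropy. We first claim the following. If $0<h'<\log n_0<h''$ for an integer $n_0$, then for all large $n_1$ there is a positive distribution $r$ on $[n_1]$ with $H_\alpha(r)=h'$ and $H(r)=h''$.

For $a\in[0,1]$, let $\nu_a$ be the mixture of the uniform distributions on $[n_0]$ and $[n_1]$ with weights $1-a$ and $a$. Let $r_{a,t}=(1-t)\mathbf e_1+t\nu_a$, where $\mathbf e_1$ is the point mass at $1$. The function $t\mapsto\sum_ir_{a,t}(i)^\alpha$ is convex, equals $1$ at $t=0$, and is at most $n_0^{1-\alpha}$ at $t=1$. So it equals $e^{-(\alpha-1)h'}$ at exactly one point $t(a)\in(0,1)$. By uniqueness, $t(a)$ is continuous.

The first coordinate shows that $t(a)\ge t_0:=1-e^{-(\alpha-1)h'/\alpha}$. The entropy $H(r_{a,t(a)})$ is at most $\log n_0$ at $a=0$. By concavity of $H$, it is at least $t_0\log n_1$ at $a=1$. For large $n_1$ it therefore equals $h''$ at some $a>0$. This proves the claim.

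Now let each decision token be a pair in $\{0,1\}\times[n_1]$, and let all other tokens be deterministic. After the bits $\omega'$, the base model draws the next pair from a product $p_{\omega'}\otimes r_{\omega'}$. At the first $k-1$ decisions, $p_{\omega'}\propto\bar q(\cdot\mid\omega')^{1/\alpha}$. At the last decision, $p_{\omega'}$ is uniform. Choose $r_{\omega'}$ so that
\[
H(p_{\omega'}\otimes r_{\omega'})=\Delta,\qquad
H_\alpha(p_{\omega'}\otimes r_{\omega'})=
\begin{cases}
h&\text{at the first $k-1$ decisions},\\
h-\frac{\log\bar w(\omega')}{\alpha-1}&\text{at the last decision}.
\end{cases}
\]
Both entropies add over products, and there are finitely many $\omega'$. So the claim supplies these distributions once $h$, $n_0$, $\Delta$, and $n_1$ are chosen large enough, in that order.

Every decision has jump $\Delta$ and $2n_1$ children, so the instance is regular. The low-temperature version of $p_{\omega'}\otimes r_{\omega'}$ is a product whose first factor is $\bar q(\cdot\mid\omega')$ at the first $k-1$ decisions. Finally, \eqref{eq:lowtemp} gives $w\propto\bar w(\omega)$.
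\end{proof}

It follows that, given any prefix, the law of $\omega$ under $\Pi$ is the corresponding conditional of the distribution proportional to $\bar q\bar w$. Cuts at positions $2j-1$ and $2j$ have the same effect, so
\begin{equation}\label{eq:lazy}
P^{\mathrm{unif}}=(1-2k/T)\,\mathrm{Id}+(2k/T)\,P^{\mathrm{ec}}.
\end{equation}

\paragraph{Step B (Checking the Condition).}
Both examples use $n$ consecutive bits that are i.i.d.\ Bernoulli$(\theta)$ under $\bar q$. All other bits are independent and fair. Let $I\in\{0,\dots,n\}$ be the number of leading ones among the $n$ bits. The weight will be a nondecreasing function of $I$, with $\Pi(I=i\mid I\ge i)\ge\delta$ for all $i$.

These properties imply Condition~\ref{cond}. Let $c$ be a node with parent $v$, and let $i$ be the least value of $I$ on $c$. Then $q_v(I\ge i)$ is either $\theta$ or $1$. So every trace in $c$ with $I=i$ is open at $v$. Furthermore, $\Pi_c(I=i)$ is either $1$ or $\Pi(I=i\mid I\ge i)$, and hence at least $\delta$.

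\paragraph{Step C (Proof of Item 1).}
Let $n=\min\{k-2,\lfloor1/(2\delta)\rfloor\}$. Then $n\simeq\min\{k,1/\delta\}$ and $n\ge2\log_2(1/\delta)$. Interpret the first bit as a fair sign $\chi\in\{-1,1\}$, and define $I$ from the next $n$ bits. Choose the weights
\[
\bar w=\frac{\delta\theta^{-I}}{1-\theta}\quad(I<n),\qquad
\bar w=(1-n\delta)\theta^{-n}\quad(I=n).
\]
They are nondecreasing in $I$. They give $\Pi(I=i)=\delta$ for $i<n$ and $\Pi(I=n)=1-n\delta\ge1/2$. So Step~B applies.

Take $f=\chi I$, which has mean $0$ and variance at least $n^2/2$. Let $E_j$ be the sum of $\cE_v(f)$ over the prefixes $v$ at which the $j$th decision is made. Draw $x\sim\Pi$, and let $y$ be the proposal from a cut at the $j$th decision. Then
\[
E_j\le\E\big[(f(x)-f(y))^2\,\one[I(x)\le I(y)]\big].
\]
For $0\le h<n$, a cut at decision $h+2$ keeps the sign, and it changes $I$ only if $I(x)\ge h$. Since $\theta\le1/2$,
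\[
E_{h+2}\le\sum_{h\le i<i'\le n}\delta\,\theta^{i'-h}(i'-i)^2\le\frac\delta{1-\theta}\sum_{l\ge1}l^2\theta^l\le24\,\theta\delta .
\]
For the first decision, use $|f(x)-f(y)|\le2I(y)$ and $n^22^{-n}\le5\cdot2^{-n/2}\le5\delta$. This gives
\[
E_1\le4\delta\sum_{i\ge1}(i+1)i^2\theta^i+4n^2\theta^n\le256\,\theta\delta+40\,\theta\delta .
\]
Also $E_j=0$ for $j>n+1$. For the entropy-cut chain we get $\cE(f)\le300(n+1)\theta\delta/k$, so $\trel^{\mathrm{ec}}\gtrsim kn/(\theta\delta)$. Theorem~\ref{thm:main} gives the matching upper bound, and \eqref{eq:lazy} gives the claim for uniform cuts.

\paragraph{Step D (Proof of Item 2).}
Take $\theta=1/4$, define $I$ from the first $n$ bits, and let $\bar w=2^I$. Then $M=2^n$. For $0\le i\le n$,
\[
2^{-i}\le\E_q\big[2^I\one[I\ge i]\big]\le\tfrac32\,2^{-i}.
\]
Consequently $\max w\ge2^{n-1}$, $\Pi(I=i\mid I\ge i)\ge1/2$, and $\Pi(I>n/2)\le\frac32\,2^{-n/2}<\frac14$. By Step~B and Theorem~\ref{thm:main}, both upper bounds hold. The bound $\trel^{\mathrm{ec}}\ge k/2$ was shown in Section~\ref{sec:results}.

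To move from $I=i$ to $I=i'<i$, the chain must cut after $h\le i'$ of the bits. It then proposes $I=i'$ with probability at most $4^{h-i'}$ and accepts with probability $2^{i'-i}$. So the expected decrease of $I$ in one step is at most
\[
\frac1k\sum_{i'<i}(i-i')\,2^{i'-i}\sum_{h\le i'}4^{h-i'}<\frac3k .
\]
Start at $I=n$ and run for at most $kn/24$ steps. Then $\E[n-I]\le n/8$, so Markov's inequality gives $\Pr[I>n/2]\ge3/4$. The distance from $\Pi$ therefore exceeds $1/2$. \qed

\subsection{Proofs of Corollaries~\ref{cor:renyi} and~\ref{cor:iid}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
For a node $v$, put $W_v=\Pi(v)/q(v)$ and $B(v)=\sum_{x\in v}\sqrt{\Pi_v(x)q_v(x)}$. Leaves have $B=1$. Write each product as a minimum times a maximum and apply Cauchy--Schwarz. This gives
\[
\frac{G_v(W_v)}{W_v}=\sum_{x\in v}\min\{\Pi_v(x),q_v(x)\}\ge\frac{B(v)^2}2\ge\delta .
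\]
Let $c$ be a child of $v$. Since $L\ge1$, we have $G_v(LW_v)\ge\delta W_v=\theta LW_v$. Thus $s^*(c)\ge s(v)\ge LW_v\ge W_c$, and
\[
\mu(c)=q(c)\,G_c(s^*(c))\ge q(c)\,G_c(W_c)\ge\delta\,\Pi(c).
\]

For the last claim, concavity gives $\sqrt r\ge(1+r)/(2\cosh(\xi/2))$ for $r\in[e^{-\xi},e^\xi]$. Summing over the children $c$ of $v$,
\[
\sum_c\sqrt{\Pi_v(c)q_v(c)}\ge\frac1{\cosh(\xi/2)}\ge e^{-\xi^2/8}.
\]
Now $B(v)=\sum_c\sqrt{\Pi_v(c)q_v(c)}\,B(c)$, so induction gives $B(v)\ge e^{-k\xi^2/8}$. Each weight is a product of at most $k$ ratios in $[e^{-\xi},e^\xi]$, so $M\le e^{2k\xi}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Put $B=\sum_a\sqrt{\pi_0(a)q_0(a)}$, so that $B^{-2}=\exp(\mathsf D_{1/2}(\pi_0\|q_0))$.

For the lower bound, let $S$ be the set of traces with a given first decision. Its indicator has a positive variance that does not depend on $k$. Since a minimum is at most a geometric mean,
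\[
\cE(\one_S)\le\frac1k\sum_{x,y}\sqrt{\Pi(x)q(y)\,\Pi(y)q(x)}=\frac{B^{2k}}k .
\]
Thus $\trel^{\mathrm{ec}}=\Omega(kB^{-2k})$, and the same bound follows for $\tmix^{\mathrm{ec}}(1/4)$.

For the upper bound, put $\rho=\sqrt{\pi_0q_0}/B$, $Y=\log(\pi_0/q_0)$, and $\bar Y=\E_\rho Y$. Then $\pi_0=B\rho\,e^{Y/2}$ and $q_0=B\rho\,e^{-Y/2}$. By Jensen's inequality, both numbers $B_\pm=Be^{\pm\bar Y/2}$ are at most $1$.

For $0\le r\le k$, let $A_r$ be the set of sequences of $r$ decisions whose sum of $Y$-values is within $C\sqrt k$ of $r\bar Y$. For a suitable constant $C$, Chebyshev's inequality gives $\rho^{\otimes r}(A_r)\ge1/2$. Hence, uniformly in $r$,
\[
\pi_0^{\otimes r}(A_r)\ge B_+^k\,e^{-O(\sqrt k)},\qquad q_0^{\otimes r}(A_r)\ge B_-^k\,e^{-O(\sqrt k)}.
\]
Let $c\ne o$ be a node with $r$ decisions remaining, and let $v$ be its parent. Suppose the remaining decisions of $x\in c$ lie in $A_r$, and those of $y\in v$ lie in $A_{r+1}$. Then $|\log w(x)-\log w(y)|=O(\sqrt k)$, so $a_v(x)\ge B_-^ke^{-O(\sqrt k)}$.

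Condition~\ref{cond} therefore holds with $\theta=B_-^ke^{-O(\sqrt k)}$ and $\delta=B_+^ke^{-O(\sqrt k)}$. Their product is $B^{2k}e^{-O(\sqrt k)}$. Since $\log M=O(k)$, Theorem~\ref{thm:main} gives $\tmix^{\mathrm{ec}}(1/4)\le B^{-2k}e^{O(\sqrt k)}$.
\end{proof}

\end{document}
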